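\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Zero-Noise Limit of Instantaneous Dynamic Equilibria:\\ Generic Convergence for One Commodity,\\ Robust Counterexamples for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an instantaneous dynamic equilibrium (IDE), every driver keeps following a currently shortest path. IDE need not be unique, but independent measurement errors with bounded densities restore uniqueness. Graf, Harks and Markl asked whether these stochastic IDE converge as the errors vanish, and thereby single out a canonical IDE. We study this question for Vickrey queues and for affine-linear volume delays, with positive free-flow times and bounded inflow rates.

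For one commodity and a finite horizon, the answer is generically yes, because the IDE itself is generically unique. With volume delays it is always unique. With Vickrey queues it is unique for generic free-flow times and generic inflow rates, where the inflow at every node may be perturbed. For two commodities the answer is no. We construct one open set of instances on which the stochastic IDE fail to converge for \emph{every} continuous vanishing family of i.i.d.\ errors with bounded densities, including the uniform, probit and logit models. There are then continuum many limit points, and none of them has piecewise constant rates. In a variant of the construction, the total travel times of two limit points differ by any prescribed factor.
\end{abstract}

\section{Introduction}

Navigation devices let drivers revise their routes at every intersection in the light of current travel times. These decisions create the congestion to which the next drivers react. In dynamic traffic assignment, the resulting flows are known as \emph{instantaneous dynamic equilibria} (IDE). They exist under weak assumptions, but one instance can have many of them, with different travel times and termination times \cite[Remark~3.5]{GHS20}. A planner who uses the model for a forecast therefore needs to know which equilibrium to expect.

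A classical way to choose among equilibria is to add a little noise and then remove it. Graf, Harks and Markl \cite{GHM24} supplied the first half of this programme. In their \emph{stochastic IDE}, a special case of their stochastic prediction equilibrium, every driver sees the current travel times with a private random error. For independent errors with bounded densities there is exactly one such flow. In their open questions they ask about the second half: do the stochastic IDE converge when the errors shrink to zero? The limit would be a canonical IDE, and it could be approximated by simulating the noisy model.

\subsection{Our Contribution}

We show that the answer depends on the number of commodities. We treat both physical models considered in \cite{GHM24}, namely Vickrey's queuing model and affine-linear volume delays. Throughout, free-flow times are positive and inflow rates are bounded.

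\begin{enumerate}
\item For one commodity with any number of sources, the IDE on a finite horizon is generically unique, and all stochastic IDE with vanishing errors converge to it (Theorem~\ref{thm:one}). With volume delays this holds for every instance. With Vickrey queues it holds if distinct paths with the same endpoints have distinct free-flow times and the vector of inflow rates at all nodes lies in a certain dense $G_\delta$ set. This set contains almost every sufficiently fine step-function perturbation of any given inflow. Some restriction on the inflow is necessary, already on four edges (Proposition~\ref{prop:four}).

\item Our main result concerns two commodities. There is a non-empty open set of instances on which the stochastic IDE do not converge (Theorem~\ref{thm:two}). Openness refers to all capacities, free-flow times and inflow rates. The same set works for both physical models and for every continuous vanishing family of i.i.d.\ edge errors or i.i.d.\ path errors with bounded densities. We need no assumption on moments, symmetry or support, and the shape of the distribution may change with the noise level. There are continuum many limit points. None of them is an IDE built from constant extensions as in \cite[Section~5]{GHS20}.

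\item The failure affects the quantity a planner cares about most. For every $M$ there is a two-commodity instance in which every such noise family has two limit points whose total travel times differ by a factor of at least $M$ (Corollary~\ref{cor:welfare}).
\end{enumerate}

In particular, two-commodity IDE are not generically unique. The ties responsible for this are not built into the data, since the traffic creates them itself. In a first phase, the drivers balance ten pairs of routes at once. Then the inflow rates change, and the travel time differences leave this balanced state along an expanding spiral. As the noise shrinks, the spiral starts closer to its centre and makes more turns before a given time. Hence its direction at that time never settles.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:one} and~\ref{sec:two} treat one and two commodities, respectively.

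\subsection{Related Work}

\paragraph{Static Models.}
Stochastic user equilibria go back to Daganzo and Sheffi \cite{DS77}. In the standard static setting, vanishing logit noise selects the user equilibrium of maximal entropy; see \cite{LLRP01} and the discussion in \cite{LWFXN24}. McKelvey and Palfrey \cite{MP95} showed that following logit equilibria to zero noise selects one Nash equilibrium in almost every finite game. Theorem~\ref{thm:two} rules out an analogue of either statement for multi-commodity IDE.

\paragraph{Dynamic Models.}
For single-source single-sink equilibria with full information and constant inflow, Olver, Sering and Vargas Koch proved uniqueness of travel times \cite{OSV21} and convergence of approximate equilibria \cite{OSV23}. Existence and non-uniqueness of IDE are due to Graf, Harks and Sering \cite{GHS20}. Graf and Harks \cite{GH23} compute a single-sink IDE in finite time. From these two papers we take the method of treating the nodes in order of their distance to the sink on short time windows. We are not aware of an earlier result on generic uniqueness of IDE, or of an answer to the question in \cite{GHM24}.

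\paragraph{Singular Limits.}
It is known that a spiral can prevent a regularised differential equation from converging. Drivas and Mailybaev \cite{DM21} analyse this at an isolated non-Lipschitz singularity, for regularisations that expel the solution from it. Related effects occur for switching systems \cite{AEG23}, for time averages in evolutionary games \cite{GaH95}, and for zero-noise limits of stochastic differential equations \cite{GGS26}. Our spiral is a biased time reversal of a classical example from Filippov's book \cite{Fil88}. Our first phase uses the separation of speeds behind the Fisher--Fuller theorem \cite{FF58} and the hierarchy method of sliding-mode control \cite{Utk92}. What we add is a traffic network that reaches the singular state robustly, and a proof that it leaves this state for all i.i.d.\ noise families, with constants that do not depend on the distribution.

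\section{Model}\label{sec:model}

An \emph{instance} consists of a finite directed graph $(V,E)$, capacities $\nu_e>0$, free-flow times $c^0_e>0$ and a finite set $I$ of commodities. Commodity $i$ has a sink $t_i$, which is reachable from every node, and bounded measurable network inflow rates $u_{v,i}\ge0$. We write $c_{\min}:=\min_e c^0_e$, and $\delta^+(v)$, $\delta^-(v)$ for the edges leaving and entering $v$. All paths are simple. Statements about rates and derivatives are meant almost everywhere.

\subsection{Physical Flow Model}

A flow has non-negative edge inflow and outflow rates $f^\pm_{e,i}$. Let $f^\pm_e:=\sum_i f^\pm_{e,i}$, and let $F^\pm_{e,i}$ and $F^\pm_e$ be the integrals of these rates from time $0$. The network is initially empty. At a node $v\neq t_i$, flow conservation requires
\[
\sum_{e\in\delta^+(v)}f^+_{e,i}=b_{v,i}:=u_{v,i}+\sum_{e\in\delta^-(v)}f^-_{e,i}.
\]
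At $t_i$, commodity $i$ leaves the network. The travel time of edge $e$ is $c_e(\theta)=c^0_e+z_e(\theta)/\nu_e$, and the outflow satisfies $F^-_{e,i}(\theta+c_e(\theta))=F^+_{e,i}(\theta)$. The two physical models differ in the meaning of $z_e$.
\begin{itemize}
\item In \emph{Vickrey's model}, $z_e$ is a queue with $z_e(0)=0$. It satisfies $z_e'=f^+_e-\nu_e$ if $z_e>0$, and $z'_e=\max\{f^+_e-\nu_e,0\}$ otherwise.
\item In the \emph{volume-delay model}, $z_e=F^+_e-F^-_e$ is the volume on the edge.
\end{itemize}
In both models the inflows determine the outflows, and the following holds \cite[Section~4.1]{GHM24}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} We have $f^-_e\le\nu_e$, and $f_e^-=0$ before time $c^0_e$. The inflow into $e$ until time $\theta$ determines its outflow until time $\theta+c^0_e$.
\item\label{P2} If the inflow rates converge weakly in $L^2([0,T])$, then so do the outflow rates, and the travel times converge uniformly on $[0,T]$. The limits are those induced by the limiting inflow rates.
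\end{enumerate}
We say that flows \emph{converge until $T$} if all $F^+_{e,i}$ converge uniformly on $[0,T]$. By \ref{P1} and flow conservation, all rates are bounded in terms of the instance. So this is the same as weak convergence of the rates.

\subsection{Behavioural Model}

Let $C_p(\theta):=\sum_{e\in p}c_e(\theta)$. An edge leaving $v$ is \emph{active} for commodity $i$ at time $\theta$ if it is the first edge of a $v$-$t_i$-path minimising $C_p(\theta)$. Given random path errors $(\eps_p)_p$, it is \emph{perceived as active} if it is the first edge of a $v$-$t_i$-path minimising $C_p(\theta)+\eps_p$.

\begin{definition}
A flow is an \emph{IDE} if every commodity only enters edges that are active for it. It is a \emph{stochastic IDE} if $f^+_{e,i}=r_{e,i}\,b_{v,i}$ for all $v\ne t_i$ and $e\in\delta^+(v)$, where the shares $r_{e,i}$ sum to $1$ at $v$ and satisfy
\[
\sum_{e\in M}r_{e,i}(\theta)\ge\Prob\bigl(\text{all edges of $\delta^+(v)$ perceived as active at $\theta$ lie in $M$}\bigr)\qquad\text{for all }M\subseteq\delta^+(v).
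\]
We add ``until $T$'' if we consider the flow and these conditions on $[0,T]$ only.
\end{definition}

This is one of the two equivalent descriptions in \cite[Section~5]{GHM24}, where existence is proved for arbitrary errors. Zero errors give the IDE. Note that $r_{e,i}$ is at most the probability that $e$ is perceived as active, with equality if ties have probability zero.

\begin{definition}
An \emph{i.i.d.\ noise family} is a family $(\mu_\sigma)_{\sigma\in(0,1]}$ of distributions on $\R$, each with a bounded density, that is weakly continuous in $\sigma$ and converges weakly to the point mass at $0$ as $\sigma\to0$. It is applied to all commodities in one of two ways:
\begin{itemize}
\item \emph{edge errors}: $\eps_p=\sum_{e\in p}\eps_e$, where the $\eps_e$ are independent with law $\mu_\sigma$;
\item \emph{path errors}: the $\eps_p$ are independent with law $\mu_\sigma$.
\end{itemize}
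\end{definition}

Uniform edge errors on $[-\sigma,\sigma]$ have shrinking support, as in the question of \cite{GHM24}. Gaussian edge errors give the probit model, and reverse Gumbel path errors give the logit model.

\begin{lemma}\label{lem:basic}
Fix a network, a physical model and $T<\infty$.
\begin{enumerate}[label=(\roman*)]
\item Let $f^n$ be stochastic IDE until $T$ for inflow rates $u^n\to u$ in $L^\infty$ and arbitrary errors that tend to $0$ in probability. Then a subsequence converges, and every limit point is an IDE for $u$.
\item For an i.i.d.\ noise family and fixed $u$, there is a unique stochastic IDE $f^\sigma$ for each $\sigma$. It depends continuously on $\sigma\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The rates are uniformly bounded, so a subsequence converges weakly. By \ref{P2}, the limit obeys the physical model and flow conservation. Suppose that $e$ is inactive for $i$ at time $\theta$ in the limit. Then there are $m>0$ and a neighbourhood of $\theta$ on which, for large $n$, every path to $t_i$ starting with $e$ is longer than a shortest one by at least $m$. There, $r^n_{e,i}\le\Prob(\max_p|\eps^n_p|\ge m/2)\to0$. So the limit sends no flow of commodity $i$ into $e$ on this neighbourhood.

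(ii) Uniqueness is due to \cite{GHM24}; we recall the reason. For distinct paths with the same endpoints, $\eps_p-\eps_{p'}$ has a bounded density. Hence $r_{e,i}(\theta)=\pi^\sigma_{e,i}(c(\theta))$ for a Lipschitz function $\pi^\sigma_{e,i}$. If two stochastic IDE $f,\tilde f$ agree until $\theta_0$, their outflows agree until $\theta_0+c_{\min}$. On this interval $|z_e-\tilde z_e|'\le|f^+_e-\tilde f^+_e|\le\text{const}\cdot\|z-\tilde z\|_\infty$, so Gronwall's inequality shows that they agree there too.

Now let $\sigma_n\to\sigma>0$ and $f^{\sigma_n}\to f$, with travel times $c^n\to c$. The error vectors converge in law, and ties have probability zero under $\mu_\sigma$. Thus $\pi^{\sigma_n}_{e,i}(c^n(\theta))\to\pi^\sigma_{e,i}(c(\theta))$ pointwise, and hence in $L^2$. Since the node inflows converge weakly, $f$ is a stochastic IDE for $\mu_\sigma$, that is, $f=f^\sigma$. Compactness gives continuity.
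\end{proof}

\section{Convergence for One Commodity}\label{sec:one}

In this section there is one commodity, with sink $t$. We fix $T<\infty$ and let $\mathcal U$ be the set of non-negative elements of $L^\infty([0,T])^{V\setminus\{t\}}$, with the norm topology. We call the free-flow times \emph{non-degenerate} if distinct paths with the same endpoints have distinct free-flow times. This only excludes finitely many hyperplanes.

For $u\in\mathcal U$ and $\rho\in[0,1]^{(V\setminus\{t\})\times N}$, divide $[0,T]$ into $N$ equal \emph{windows}. Let $u^\rho_v:=u_v+\rho_{v,n}$ on the $n$-th window.

\begin{theorem}\label{thm:one}
Consider a network with one commodity.
\begin{enumerate}[label=(\roman*)]
\item In the volume-delay model, the IDE until $T$ is unique for every $u\in\mathcal U$.
\item In Vickrey's model with non-degenerate free-flow times, it is unique for a dense $G_\delta$ set of $u\in\mathcal U$. Moreover, for every $u\in\mathcal U$ and all sufficiently large $N$, it is unique for $u^\rho$ for Lebesgue-almost every $\rho$.
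\end{enumerate}
Whenever the IDE is unique, every sequence of stochastic IDE whose errors tend to $0$ in probability converges to it.
\end{theorem}

\subsection{Uniqueness}

We start with a comparison principle at a single node. Fix an interval $[\theta_0,\theta_1]$, a finite set of edges with initial values $z_e(\theta_0)$, and continuous offsets $o_e$. In the volume-delay model, also fix the outflow rates. A \emph{split} of a bounded rate $b\ge0$ consists of edge inflow rates $x_e\ge0$ with sum $b$ such that $x_e>0$ only when $e$ minimises $k_e:=z_e/\nu_e+o_e$.

\begin{lemma}\label{lem:node}
Let $x$ and $\tilde x$ be splits of $b$ and $\tilde b$, where $b\le\tilde b$.
\begin{enumerate}[label=(\roman*)]
\item We have $z_e\le\tilde z_e$ for all $e$.
\item In Vickrey's model, suppose that $b<\tilde b$, that $\theta>\theta_0$, and that every minimiser of $k_e(\theta)$ has $z_e(\theta)>0$. Then $\min_e k_e(\theta)<\min_e\tilde k_e(\theta)$.
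\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W:=\sum_e\max\{z_e-\tilde z_e,0\}$ and $B(\theta):=\{e\mid z_e(\theta)>\tilde z_e(\theta)\}$. For $e\in B$ we have $z_e>0$, so $z'_e-\tilde z_e'\le x_e-\tilde x_e$ in both models. Hence $W'\le\sum_{e\in B}(x_e-\tilde x_e)$. If $x_e>0$ and $\tilde x_{e'}>0$ for some $e\in B$ and $e'\notin B$, then
\[
k_e\le k_{e'}\le\tilde k_{e'}\le\tilde k_e<k_e,
\]
which is impossible. So either $x$ vanishes on $B$, or $\tilde x$ sends all of $\tilde b$ into $B$. In both cases $W'\le0$, and $W(\theta_0)=0$.

(ii) By (i), the only alternative is that the minima are equal. Let $B$ then be the set of minimisers of $\tilde k_e(\theta)$. By (i), every $e\in B$ also minimises $k_e(\theta)$ and has $z_e(\theta)=\tilde z_e(\theta)>0$. On a short interval before $\theta$, these queues are positive for both splits, and $\tilde x$ only uses $B$. There, $\sum_{e\in B}(\tilde z_e-z_e)$ is non-negative with derivative at least $\tilde b-b>0$. So it cannot vanish at $\theta$, a contradiction.
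\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The last statement follows from Lemma~\ref{lem:basic}(i). Applied with zero errors, that lemma also shows that the set of $u$ with two IDE at uniform distance at least $1/m$ is closed for each $m$. So for every horizon, the inflows with a unique IDE form a $G_\delta$ set. As $\rho$ can be arbitrarily small, it remains to prove (i) and the statement on $u^\rho$.

Let $\ell_v(\theta)$ be the length of a currently shortest $v$-$t$-path. An edge $e=vw$ is active if and only if $\ell_v=c_e+\ell_w$. By \ref{P1}, the labels $\ell_v$ of all IDE for all $u^\rho$ have a common Lipschitz constant $L$, independent of $N$. Take $N$ so large that $(1+2L)T/N<c_{\min}$. Then an edge $vw$ that is active at some time of a window $[\theta_0,\theta_1]$ is \emph{descending}, meaning that $\ell_v(\theta_0)>\ell_w(\theta_0)$.

\begin{claim}\label{cl:window}
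Fix an IDE until $\theta_0$. For given network inflows on the window $[\theta_0,\theta_1]$, all IDE extensions have the same functions $z_e$ on the window. Moreover, $\ell_v$ depends only on the network inflows at $v$ and at the nodes $w$ with $\ell_w(\theta_0)<\ell_v(\theta_0)$.
\end{claim}

Indeed, all edge outflows on the window are fixed by \ref{P1}, and edges that are not descending receive no flow. Treat the nodes $v\ne t$ in increasing order of $\ell_v(\theta_0)$. The inflows into the descending edges $e=vw$ form a split of $b_v$ with offsets $c^0_e+\ell_w$, which are already determined. Lemma~\ref{lem:node}(i) then determines the $z_e$ and hence $\ell_v$. This proves the claim.

In the volume-delay model $f^+_e=z_e'+f_e^-$, so (i) follows by induction over the windows.

In Vickrey's model, call $\theta$ a \emph{free tie} if some node has two active outgoing edges with empty queues at time $\theta$. If the free ties in the window form a null set, the extension is unique. Namely, $f^+_e=z_e'+\nu_e$ where $z_e>0$, inactive edges receive nothing, and flow conservation determines the inflow into the remaining edge at each node, if there is one.

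\begin{claim}\label{cl:ties}
Fix an IDE until $\theta_0$, and let $(\rho_v)_v$ be the perturbation on the window $[\theta_0,\theta_1]$. For almost every $(\rho_v)_v$, the free ties in the window form a null set.
\end{claim}

To prove this, call a node \emph{blocked} at $\theta$ if it has no active outgoing edge with an empty queue. In particular, $t$ is blocked. At a free tie, start with each of the two tied edges and follow empty active edges until a blocked node is reached. This gives distinct paths $p,p'$ from a common node to blocked nodes $w,w'$ with
\begin{equation}\label{eq:tie}
\sum_{e\in p}c^0_e+\ell_w(\theta)=\sum_{e\in p'}c^0_e+\ell_{w'}(\theta).
\end{equation}
Non-degeneracy implies $w\ne w'$. We may assume $\ell_w(\theta_0)\ge\ell_{w'}(\theta_0)$, and then $w\neq t$.

Now fix $\theta>\theta_0$, the paths $p,p'$, and all perturbations except $\rho_w$. By Claim~\ref{cl:window}, neither $\ell_{w'}$ nor the offsets at $w$ depend on $\rho_w$. If $w$ is blocked at $\theta$ for one value of $\rho_w$, then every larger value gives a strictly larger $\ell_w(\theta)$, by Lemma~\ref{lem:node}(ii). So there is at most one value of $\rho_w$ for which $w$ is blocked and \eqref{eq:tie} holds.

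By Lemma~\ref{lem:basic}(i) and Claim~\ref{cl:window}, the queues are jointly continuous in $\theta$ and $(\rho_v)_v$. Hence the sets considered here are Borel. There are finitely many pairs $p,p'$, so Fubini's theorem proves the claim.

Thus, if the perturbations on the first $n$ windows give a unique IDE until $nT/N$, almost every perturbation on the next window gives a unique IDE until $(n+1)T/N$. The uniqueness sets are $G_\delta$ and hence measurable. Fubini's theorem and induction on $n$ finish the proof.
\end{proof}

\subsection{An Exceptional Inflow}

In Vickrey's model, exceptional inflows exist, and noise need not resolve them.

\begin{proposition}\label{prop:four}
There is a single-commodity Vickrey instance with four edges and non-degenerate free-flow times such that $f^\sigma$ does not converge until time $5$ for any i.i.d.\ noise family in which $\mu_\sigma$ is the law of $\sigma\eps$ with $\mathbb E|\eps|<\infty$.
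\end{proposition}

\begin{proof}
Take edges $sv$ and $sw$ with capacity $2$ and free-flow time $2$. Take edges $vt$ and $wt$ with capacity $1$ and free-flow times $1$ and $2$. Let $\chi(y):=\sin\ln\ln(1/y)$ on $(0,1/3)$, and let $\chi$ be constant on $[1/3,1]$ so that $\int_0^1\chi=0$. Then $|\chi|\le1$. The inflow rates are $u_w=2$ and
\[
u_v=\begin{cases}3&\text{on }[0,2),\\1&\text{on }[2,3),\\2&\text{on }[3,5],\end{cases}
\qquad
u_s(\theta)=\begin{cases}1+\sgn(\theta-1)\,\chi(|\theta-1|)&\text{on }[0,2),\\0&\text{on }[2,4),\\1&\text{on }[4,5].\end{cases}
\]
Let $D:=C_{svt}-C_{swt}$, let $\sigma Z$ be the difference of the errors of the two paths, and let $g(y):=2\Prob(Z\le y)-1$. The function $g$ is odd, and the share of $sv$ is $(1-g(D/\sigma))/2$. The edges leaving $s$ never have a queue, and the other two always receive at least their capacity. Therefore, with $u_s=0$ before time $0$,
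\[
D(0)=-1,\qquad D'(\theta)=u_v(\theta)-u_w(\theta)-u_s(\theta-2)\,g\bigl(D(\theta-2)/\sigma\bigr).
\]
So $D(\theta)=\theta-1$ on $[0,2]$. On $[4,5]$, the function $D$ has the constant value
\[
D(4)=-2\int_0^1\chi(y)\,g(y/\sigma)\diff y=2\sigma\int_0^{1/\sigma}\chi(\sigma y)\,\Prob(|Z|>y)\diff y .
\]
For fixed $y>0$ we have $\chi(\sigma y)-\chi(\sigma)\to0$. Dominated convergence gives $D(4)/\sigma=2\chi(\sigma)\,\mathbb E|Z|+o(1)$. By Markov's inequality, $g(2\,\mathbb E|Z|)\ge1/2$. Hence the volume entering $sv$ during $[4,5]$ has lower limit at most $1/4$ and upper limit at least $3/4$.
\end{proof}

\section{Non-Convergence for Two Commodities}\label{sec:two}

The last example needs an oscillating inflow, and arbitrarily small perturbations destroy it. With two commodities, both weaknesses disappear.

\begin{theorem}\label{thm:two}
There is a graph with two commodities and a non-empty open set $\mathcal O$ of data $(\nu,c^0,u)$, where non-negative inflow rates on $[0,2]$ carry the $L^\infty$ topology, with the following properties. The set $\mathcal O$ contains an instance whose inflow rates are constant on $[0,1)$ and on $[1,2]$. For every instance in $\mathcal O$, both physical models and every i.i.d.\ noise family:
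\begin{enumerate}[label=(\roman*)]
\item As $\sigma\to0$, the stochastic IDE $f^\sigma$ until time $2$ have continuum many limit points with pairwise different travel time vectors $c(2)$.
\item No limit point has constant edge inflow rates on an interval $(1,1+s)$ with $s>0$.
\end{enumerate}
\end{theorem}

We first isolate the one property of the noise that makes all constants uniform. We then build the network and analyse the time intervals $[0,1]$ and $[1,2]$ separately.

\subsection{Response Functions}

A \emph{response function} is a function $g(x)=2\Prob(X-X'\le x)-1$, where $X$ and $X'$ are i.i.d.\ with a density. It is continuous, odd and non-decreasing, and $g(x)=\Prob(|X-X'|\le x)$ for $x\ge0$. We apply $g$ to vectors coordinatewise. The following elementary estimate is of the type studied in \cite{AY95}.

\begin{lemma}\label{lem:response}
Every response function satisfies $|g(x+ay)-g(x)|\le6\lceil|a|\rceil\,|g(y)|$ for all $a,x,y\in\R$.
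\end{lemma}

\begin{proof}
By monotonicity, symmetry and the triangle inequality, it suffices to treat $a=1$ and $y>0$. Let $p_n:=\Prob(\lfloor X/y\rfloor=n)$. If $X-X'\in[x,x+y]$, then $\lfloor X/y\rfloor-\lfloor X'/y\rfloor$ lies in the interval $(x/y-1,x/y+2)$, which contains at most three integers. By the Cauchy--Schwarz inequality, each of them has probability at most $\sum_np_n^2\le\Prob(|X-X'|\le y)=g(y)$.
\end{proof}

\subsection{The Network}

The network has ten \emph{switches}. The two \emph{leaders} $k\in\{1,2\}$ belong to commodity~1. The eight \emph{followers} $(k,l,m)\in\{1,2\}^3$ belong to commodity~2. Follower $(k,l,m)$ will copy the congestion caused by leader $l$ and show it to leader $k$ with sign $S_{kl}$, where
\[
S:=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}.\qquad\text{We also set}\qquad J:=-(\mathrm{Id}+2S)=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.
\]

\paragraph{Public Edges.}
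Each switch $j$ has two nodes $v_j,v'_j$ and a \emph{sensor edge} $a_j=v_jv_j'$. Add the edges $v'_1t_2$ and $v'_2t_2$. For each leader $k$ and each sign $\pm$, take the sensor edges of the followers $(k,l,m)$ with $S_{kl}=\pm1$. Join them in any order into a path $Q_k^\pm$ ending at $t_1$, using one new edge after each sensor edge. These paths have at most $8$ edges, and $Q_2^+$ consists of $t_1$ alone. We call all edges defined so far \emph{public}.

\paragraph{Routes.}
A \emph{private path}, written $\leadsto$, is a path with new edges and new interior nodes. Each switch $j$ gets two \emph{routes} $P_j^\pm$ from $v_j$ to the sink of its commodity:
\begin{align*}
P_k^+&:\ a_k,\ \leadsto,\ Q_k^+, & P_k^-&:\ \leadsto,\ Q_k^-, &&\text{for a leader }k,\\
P_j^+&:\ a_j,\ \leadsto, & P_j^-&:\ \leadsto,\ a_l,\ v_l't_2, &&\text{for a follower }j=(k,l,m).
\end{align*}
Every route has its own private path, whose length is chosen so that the route has exactly $20$ edges. The second edge of this private path is the \emph{drift edge} of the route. To make both sinks reachable from everywhere, add private paths with $20$ edges from $t_1$ to $t_2$ and from $t_2$ to $t_1$.

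\begin{lemma}\label{lem:routes}
The routes $P_j^+$ and $P_j^-$ are edge-disjoint. Every other path from $v_j$ to the sink of switch $j$ has at least $21$ edges.
\end{lemma}

\begin{proof}
Disjointness holds by construction. Each node has at most one outgoing public edge, and the public edges lead from $v_j$ to the sink of the other commodity. Each private path has at least $11$ edges. So a path with at most $20$ edges from $v_j$ to the correct sink contains exactly one private path, and is determined by it. If this private path belongs to a route of $j$, the path is that route. Otherwise it starts at the other sink, or it belongs to a later follower $j'$ on the same path $Q_k^\pm$. Then the path properly contains a connection between the sinks or a route of $j'$, so it has more than $20$ edges.
\end{proof}

Define the $10\times10$ matrix $A$ by $A_{jj'}=\pm1$ if $a_{j'}\in P_j^\pm$, and $A_{jj'}=0$ otherwise. Its diagonal entries are $1$. Its other non-zero entries are
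\[
A_{kj}=S_{kl}\quad\text{and}\quad A_{jl}=-1\qquad\text{for the followers }j=(k,l,m).
\]

\paragraph{Data.}
For each of the two \emph{phases} $[0,1)$ and $[1,2]$, we will choose a positive diagonal matrix $K=\operatorname{diag}(\kappa_j)$ and a vector $\gamma\in\R^{10}$. Given these and a small $\lambda>0$, the \emph{base instance} is as follows.
\begin{itemize}
\item Sensor edges and drift edges have capacity $\lambda$. All other edges have capacity $1$.
\item Every edge has free-flow time $\tau:=\lambda^{-2}$.
\item The commodity of switch $j$ enters at $v_j$ at rate $2\kappa_j$. It also enters at the tail of the drift edge of $P^\pm_j$ at rate $\max\{\pm d_j,0\}$, where $d:=-AK(\mathbf 1-\gamma)$. There is no other inflow.
\end{itemize}
Let $\mathcal O_\lambda$ be the open set of instances obtained by multiplying each capacity by a factor in $(1-\lambda,1+\lambda)$, and changing each free-flow time and each inflow rate by less than $\lambda$ (the latter in $L^\infty$).

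Our state variables are the scaled route differences
\[
D_j:=\lambda\,\bigl(C_{P_j^+}-C_{P_j^-}\bigr).
\]
Given an i.i.d.\ noise family, let $g_\sigma$ be the response function of $X=\lambda\eps_p$ for a path $p$ with $20$ edges. The value $g_\sigma(x)$ is jointly continuous in $(\sigma,x)$, and it tends to $\sgn x$ as $\sigma\to0$.

\begin{lemma}\label{lem:network}
Fix $K$ and $\gamma$ for both phases, and fix $\eta>0$. For all sufficiently small $\lambda$ the following holds. For every instance in $\mathcal O_\lambda$, both physical models, every i.i.d.\ noise family and all sufficiently small $\sigma$, the flow $f^\sigma$ satisfies
\begin{equation}\label{eq:relay}
\|D(0)\|_\infty\le\eta\qquad\text{and}\qquad\bigl\|D'+AK\bigl(g_\sigma(D)-\gamma\bigr)\bigr\|_\infty\le\eta\quad\text{on }[0,2].
\end{equation}
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on the choices of $K$ and $\gamma$. No flow leaves an edge before time $2$. So all node inflows are network inflows, all rates are $O(1)$, and $|c_e'-f_e^+/\nu_e|\le1$ in both models. Hence
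\[
\lambda c_e'=\begin{cases}f_e^+ +O(\lambda)&\text{on sensor edges and drift edges,}\\O(\lambda)&\text{on all other edges.}\end{cases}
\]
In particular, $c_e=\tau+O(1/\lambda)$ on $[0,2]$. By Lemma~\ref{lem:routes}, for small $\lambda$ both routes of a switch are shorter than all its other paths by at least $1$.

Thus a particle of the commodity of $j$ at $v_j$ chooses one of the two routes, except with probability $o(1)$ as $\sigma\to0$, uniformly in time. The errors of the two routes are i.i.d., so the particle prefers $P^+_j$ to $P_j^-$ with probability $(1-g_\sigma(D_j))/2$. Therefore
\[
f^+_{a_j}=\kappa_j\bigl(1-g_\sigma(D_j)\bigr)+O(\lambda)+o(1).
\]
The tail of a drift edge has no other outgoing edge, so the drift edge of $P_j^\pm$ receives $\max\{\pm d_j,0\}+O(\lambda)$. Summing along the routes gives $D'=AK(\mathbf 1-g_\sigma(D))+d+O(\lambda)+o(1)$. Together with $D(0)=O(\lambda^2)$ and the definition of $d$, this yields \eqref{eq:relay}.
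\end{proof}

\subsection{First Phase: Creating the Ties}

Order the switches as follows: first the four followers $(k,l,m)$ with $k\neq l$, then the two leaders, and then the other four followers. In this order, \emph{all leading principal minors of $A$ are positive}. The first five equal $1$, since the corresponding submatrices are triangular up to reordering. For the others, eliminate the followers. Each follower $(k,l,m)$ that is present adds $S_{kl}$ to the entry $(k,l)$ of the $2\times2$ identity matrix. So the minor equals
\[
\det\begin{pmatrix}1-n_1&2\\-2&1-n_2\end{pmatrix}\ge3,
\]
where $n_k\in\{0,1,2\}$ counts the followers $(k,k,m)$ that are present.

\begin{lemma}\label{lem:first}
Let $A\in\R^{n\times n}$ have positive leading principal minors, and let $\alpha\in(0,1)$. There are a positive diagonal matrix $K$ and $\eta>0$ with the following property. If $g$ is any response function and $D\colon[0,1]\to\R^n$ is Lipschitz with
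\[
\|D(0)\|_\infty\le\eta\qquad\text{and}\qquad\|D'+AKg(D)\|_\infty\le\eta,
\]
then $|g(D_j(1))|\le\alpha$ for all $j$.
\end{lemma}

\begin{proof}
Write $A=LU$, where $L$ is lower triangular with unit diagonal and $U$ is upper triangular with positive diagonal. Let $\xi:=L^{-1}D$. Since $D_j=\xi_j+\sum_{i<j}L_{ji}\xi_i$, Lemma~\ref{lem:response} gives a constant $C\ge1$, depending only on $A$, with
\begin{equation}\label{eq:LU}
|g(D_j)-g(\xi_j)|\le C\max_{i<j}|g(\xi_i)|.
\end{equation}
For $j=1$ the right side is read as $0$. Put $\alpha_j:=\alpha\,(2C)^{j-n-1}$. Choose $\kappa_n,\dots,\kappa_1$, in this order, so that
\[
\tfrac12U_{jj}\kappa_j\alpha_j\ge2+\sum_{i>j}|U_{ji}|\kappa_i .
\]
For small $\eta$ we have $\|\xi'+UKg(D)\|_\infty\le1$. Hence $\|\xi'\|_\infty\le R$ for a constant $R$ that depends on neither $g$ nor $\eta$. Let $\theta_j:=(2R+1)^{j-n}$, and decrease $\eta$ so that $\|\xi(0)\|_\infty\le R\theta_0$.

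We show by induction that $|g(\xi_j)|\le\alpha_j$ on $[\theta_j,1]$. By the induction hypothesis, the right side of \eqref{eq:LU} is at most $\alpha_j/2$ on $[\theta_{j-1},1]$. Whenever $|g(\xi_j)|>\alpha_j$ on this interval, $g(D_j)$ thus has the sign of $\xi_j$ and modulus at least $\alpha_j/2$. The choice of $\kappa_j$ then gives $|\xi_j|'\le-1$. Also, $|\xi_j(\theta_{j-1})|\le2R\theta_{j-1}=\theta_j-\theta_{j-1}$. So $\xi_j$ reaches the interval $\{|g|\le\alpha_j\}$ by time $\theta_j$ and stays in it.

Finally, \eqref{eq:LU} gives $|g(D_j(1))|\le\frac32\alpha_j\le\alpha$.
\end{proof}

\subsection{Second Phase: Leaving Along a Spiral}

We fix the absolute constants
\[
\beta_0:=\frac1{1500},\qquad\beta:=\frac{\beta_0^2}{20},\qquad\omega:=\frac\beta4,\qquad\alpha:=\frac{\omega}{100}.
\]
In the first phase, we take $\gamma=0$, and we take $K$ and $\eta\le\alpha$ from Lemma~\ref{lem:first}. In the second phase, we take $\kappa_j=1$ for the leaders and $\kappa_j=2/\alpha$ for the followers. There, $\gamma$ equals $1/4$ for leader~2 and $0$ for all other switches. Finally, we take $\lambda$ from Lemma~\ref{lem:network} and set $\mathcal O:=\mathcal O_\lambda$. None of these choices depends on the noise family.

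Fix an instance in $\mathcal O$, a physical model and a noise family. Let $\sigma$ be so small that \eqref{eq:relay} holds and that $g:=g_\sigma$ satisfies $g(1)\ge1/2$. For the leaders $k\in\{1,2\}$ and $s\in[0,1]$, define
\begin{equation}\label{eq:x}
x_k(s):=D_k(1+s)-\sum_{l,m}S_{kl}\,D_{(k,l,m)}(1+s),\qquad h:=\bigl(g(x_1),\ g(x_2)-\tfrac14\bigr).
\end{equation}

\begin{lemma}\label{lem:reduce}
We have $|g(x_k(0))|\le\omega$ for $k=1,2$, and $x'=Jh+\zeta$ with $\|\zeta\|_\infty\le\omega$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first}, $|g(D_j(1))|\le\alpha$ for all switches. In the second phase, let $w:=K(g(D)-\gamma)$. Up to errors of at most $\eta$, \eqref{eq:relay} reads
\[
D_k'=-w_k-\sum_{l,m}S_{kl}\,w_{(k,l,m)},\qquad D'_{(k,l,m)}=-w_{(k,l,m)}+w_l .
\]
For a leader $l$ we have $|w_l|\le5/4$. For a follower $j$ with $|g(D_j)|>\alpha$ we have $|w_j|>2$, so $|D_j|$ decreases. Hence $|g(D_j)|\le\alpha$ on $[1,2]$ for all followers. The sum in \eqref{eq:x} has four terms, so Lemma~\ref{lem:response} gives $|g(x_k(s))-g(D_k(1+s))|\le24\alpha$. In particular, $|g(x_k(0))|\le25\alpha$.

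In $x'_k$ the terms $w_{(k,l,m)}$ cancel. What remains is $-w_k-2\sum_lS_{kl}w_l=\sum_lJ_{kl}w_l$, up to an error of at most $5\eta$. Replacing $w_l$ by $h_l$ adds at most $72\alpha$. The total error is at most $77\alpha\le\omega$.
\end{proof}

Without the error $\zeta$, the rest points of this planar system are the points with $h=0$. The bias $1/4$ moves them away from the state reached in the first phase. We must show that the trajectory never comes close to them, even though $g$ may have long flat pieces. Choose $0<q_1<q_0<q_2<1$ with
\[
g(q_1)=\tfrac1{12},\qquad g(q_0)=\tfrac14,\qquad g(q_2)=\tfrac14+2\beta,
\]
and put $y:=x-(0,q_0)$. We write $|\cdot|$ for the Euclidean norm on $\R^2$.

\begin{lemma}\label{lem:escape}
For all $s\in[0,1]$ we have $|h(s)|>\beta$ and $|y(s)|\ge\beta^2s/4$.
\end{lemma}

\begin{proof}
Since $|x_k'|\le4$, Lemmas~\ref{lem:response} and~\ref{lem:reduce} give
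\begin{equation}\label{eq:speed}
|g(x_k(s))|\le g(4s)+6\omega .
\end{equation}
Let $s_1:=q_1/4$ and $s_2:=q_2/4$. We first show that $|h|>\beta_0$ on $[0,s_2]$. On $[0,s_1]$, \eqref{eq:speed} yields $h_2\le-1/8$ and
\[
x_1'=g(x_1)-2g(x_2)+\tfrac12+\zeta_1\ge\tfrac14-19\omega\ge\tfrac15 .
\]
By Lemma~\ref{lem:response}, $1/12=g(4s_1)\le120\,g(s_1/5)$. Hence
\[
h_1(s_1)\ge g(s_1/5)-6\omega\ge\tfrac1{1440}-6\omega>\beta_0 .
\]
On $[s_1,s_2]$, \eqref{eq:speed} yields $h_2\le2\beta+6\omega$. So $x_1'\ge h_1-4\beta-13\omega>0$ whenever $h_1\ge\beta_0$. Thus $h_1>\beta_0$ on all of $[s_1,s_2]$.

Now consider the non-negative function
\[
H(x):=\int_0^{x_1}g(a)\diff a+\int_{q_0}^{x_2}\bigl(g(a)-\tfrac14\bigr)\diff a ,
\]
whose gradient is $h$. We have $\langle h,Jh\rangle=|h|^2$ and $|\zeta|\le\beta/2$. Along the trajectory, it follows that
\[
\tfrac{\mathrm d}{\mathrm ds}H(x(s))\ge\tfrac12|h|^2\qquad\text{whenever }|h|\ge\beta .
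\]
Consequently, $H(x(s_2))\ge\beta_0^2s_2/2=\frac52\beta q_2$.

On the other hand, a point with $|h|\le\beta$ has $|x_1|<q_2$ and $0<x_2<q_2$. At such a point both integrals defining $H$ are at most $\beta q_2$, so $H\le2\beta q_2$. Since $H$ increases as long as $|h|\ge\beta$, there can be no first time after $s_2$ with $|h|=\beta$.

Therefore $|h|>\beta$ throughout, and $\beta^2s/2\le H(x(s))\le|y_1|+\frac54|y_2|\le2|y|$.
\end{proof}

By monotonicity of $g$, each non-zero coordinate of $h$ has the same sign as the corresponding coordinate of $y$. Hence $\langle y,h\rangle>0$ on $[0,1]$. Moreover, $h_2(0)<0$ and $y_2(0)<0$. Let $\varphi_\sigma(s)$ and $\psi_\sigma(s)$ be the continuous polar angles of $y(s)$ and $h(s)$ whose initial values lie in $(\pi,2\pi)$. Then $|\varphi_\sigma-\psi_\sigma|<\pi/2$ on $[0,1]$.

\begin{lemma}\label{lem:wind}
For each $s_0\in(0,1)$ and all sufficiently small $\sigma$, we have $\varphi_\sigma'(s)\ge1/(24s)$ on $[s_0,1]$. Moreover, $\varphi_\sigma(1)\to\infty$ as $\sigma\to0$.
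\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $\sigma\to0$ and is uniform in $s$. Since $g_\sigma\to\sgn$, we have $q_0=o(1)$ and $x(0)=o(1)$. Also, $a\,g_\sigma(a)\to|a|$ uniformly for bounded $a$. Thus
\begin{equation}\label{eq:sign}
y_1h_1\ge|y_1|-o(1),\qquad y_2h_2\ge\tfrac34|y_2|-o(1).
\end{equation}
Using $|h_1|\le1$ and $|h_2|\le5/4$, we get
\begin{align*}
y_1y_2'-y_2y_1'&=2y_1h_1+2y_2h_2+y_1(h_2+\zeta_2)-y_2(h_1+\zeta_1)\\
&\ge(\tfrac34-\omega)|y_1|+(\tfrac12-\omega)|y_2|-o(1)\ \ge\ \tfrac13|y|-o(1).
\end{align*}
On $[s_0,1]$ and for small $\sigma$, this is at least $|y|/4$ by Lemma~\ref{lem:escape}. There we also have $|y(s)|\le4\sqrt2\,s+o(1)\le6s$. Dividing by $|y|^2$ gives the first statement.

It remains to exclude a large backward rotation before time $s_0$. Suppose that $\varphi_\sigma$ reaches $0$, and let $s$ be the first such time. Then $y_1(s)>0$ and $y_2(s)=0$. So $h_2(s)=0$, and $h_1(s)>\beta$ by Lemma~\ref{lem:escape}. Hence $y_2'=2h_1+h_2+\zeta_2>0$ near $s$, and $y_2<0$ just before $s$. But just before $s$ the angle is small and positive, which means $y_2>0$. This contradiction shows that $\varphi_\sigma>0$. Therefore $\liminf_{\sigma\to0}\varphi_\sigma(1)\ge\frac1{24}\ln(1/s_0)$ for every $s_0$.
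\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(i) By Lemma~\ref{lem:basic}(ii) and \ref{P2}, $h$ is jointly continuous in $(\sigma,s)$. For small $\sigma$ it never vanishes, so $\psi_\sigma(1)$ is continuous in $\sigma$. By Lemma~\ref{lem:wind}, $\psi_\sigma(1)\to\infty$. By \eqref{eq:sign} and Lemma~\ref{lem:escape}, we have $\langle x(1),h(1)\rangle>0$ for small $\sigma$. So $x(1)$ has a polar angle within $\pi/2$ of $\psi_\sigma(1)$, which is also continuous in $\sigma$ and tends to infinity.

By the intermediate value theorem, $x(1)$ points in any prescribed direction along some sequence $\sigma_n\to0$. Lemma~\ref{lem:basic}(i) gives a convergent subsequence, and $x(1)$ is a fixed linear function of $c(2)$. Together with Lemma~\ref{lem:escape}, this shows:
\begin{equation}\label{eq:all}
\text{for each unit vector }\hat x\in\R^2,\text{ some limit point has }x(1)=a\hat x\text{ with }a\ge\beta^2/4 .
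\end{equation}
Different directions give different vectors $c(2)$.

(ii) In every limit point, $x(0)=0$ and $x(s)\neq0$ for $s>0$. By Lemma~\ref{lem:wind}, the polar angle of $x$ grows by at least $\frac1{24}\ln(s'/s)$ on each interval $[s,s']\subseteq(0,1]$. If the edge inflow rates were constant just after time $1$, the travel times would be affine on some interval starting at $1$. Then $x$ would be linear near $0$, and its angle would be constant there.
\end{proof}

\subsection{Total Travel Time}

The \emph{total travel time} of a flow is the integral over $[0,\infty)$ of the volume in the network. In the next statement, limit points are taken with respect to convergence until every finite time.

\begin{corollary}\label{cor:welfare}
For every $M$ there is a two-commodity instance with piecewise constant inflow rates supported in $[0,2]$ such that, in both physical models and for every i.i.d.\ noise family, two limit points of $f^\sigma$ have total travel times whose ratio is at least $M$.
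\end{corollary}

\begin{proof}
Start with the base instance for a sufficiently small $\lambda$. Let $Y_k:=\lambda(c_{a_k}-\tau)$ for the leaders $k=1,2$. In \eqref{eq:x}, the sensor edges of the followers cancel. The drift edges contribute an amount that does not depend on the routing, and the edges of capacity $1$ contribute $O(\lambda)$. So there is a vector $Y^*=O(1)$ with
\[
Y(2)=Y^*-J^{-1}x(1)+O(\lambda).
\]
Since the travel times of a drift edge in the two physical models differ by at most $2$ on $[0,2]$, we can take $Y^*$ independent of both the noise and the physical model. Apply \eqref{eq:all} to $\hat x=\mp J(1,0)^\top/\sqrt5$. This gives two limit points with $\pm(Y_1(2)-Y_1^*)\ge\beta^2/10$. As $Y_1'=O(1)$, they satisfy $\pm(Y_1-Y_1^*)\ge\beta^2/20$ on $[2-\lambda,2]$.

Add a node $v_0$, at which commodity~2 enters at rate $1$ during $[2-\lambda,2]$. Give it two options. The first is an edge $v_0v_1$ with capacity $1$ and free-flow time $\tau$. The second is a private path to $t_2$ with two edges of equal free-flow time, in total $3\tau+Y_1^*/\lambda$. Its first edge has capacity $1$, and its second edge is a bottleneck of capacity $\nu_0$. No old node can reach a new edge, and no new flow leaves an edge before time $2$. So the stochastic IDE in the old network are unchanged until time $2$. After passing to diagonal subsequences, both limit points extend to IDE of the new instance on $[0,\infty)$.

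During $[2-\lambda,2]$, the shortest path from $v_0$ to $t_2$ through $v_1$ has length $3\tau+Y_1/\lambda+O(1)$. The new private path has length $3\tau+Y^*_1/\lambda+O(1)$. So in one limit point the whole new volume $\lambda$ takes the bottleneck, and by \ref{P1} the total travel time is at least $\lambda^2/(2\nu_0)$.

In the other limit point, no flow takes the new private path. The total volume is $O(1)$, so all other edges have travel time $\tau+O(1/\lambda)$ at all times. Since $\tau=\lambda^{-2}$, every active edge of the old network lies on a path to the respective sink with the fewest edges. The network is therefore empty by time $2+2\tau|V|$. Thus the total travel time is bounded independently of $\nu_0$ and of the noise. It remains to choose $\nu_0$ small.
\end{proof}

\section{Conclusion}

Letting i.i.d.\ noise vanish does not define a canonical instantaneous dynamic equilibrium. For two commodities, the limit fails to exist on an open set of instances, and no choice of an i.i.d.\ noise family repairs this. On these instances, a simulation with small noise keeps depending on the exact noise level, however small that level is. For one commodity, the limit exists generically and does not depend on the noise, because there is only one IDE to choose.

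\paragraph{Open Questions.}
For Vickrey queues, Theorem~\ref{thm:one} perturbs the inflow at every node, and Proposition~\ref{prop:four} uses an oscillating inflow. We do not know whether logit or probit IDE converge in \emph{every} single-commodity Vickrey instance with piecewise constant inflow rates. Theorem~\ref{thm:two} uses that the errors are identically distributed, so it leaves open whether noise on very different scales for different edges can enforce convergence. Finally, the spiral suggests looking for a canonical \emph{random} IDE: does the law of $f^\sigma$ converge if $\ln(1/\sigma)$ is drawn uniformly from $[0,R]$ and $R\to\infty$?

\begin{thebibliography}{LWFXN24}

\bibitem[AEG23]{AEG23} A.~And\`o, R.~Edwards and N.~Guglielmi. Nonuniqueness phenomena in discontinuous dynamical systems and their regularizations. arXiv:2307.12923, 2023.

\bibitem[AY95]{AY95} N.~Alon and R.~Yuster. The 123 theorem and its extensions. \emph{Journal of Combinatorial Theory, Series A} 72, 1995.

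\bibitem[DM21]{DM21} T.~D.~Drivas and A.~A.~Mailybaev. `Life after death' in ordinary differential equations with a non-Lipschitz singularity. \emph{Nonlinearity} 34, 2021. arXiv:1806.09001.

\bibitem[DS77]{DS77} C.~F.~Daganzo and Y.~Sheffi. On stochastic models of traffic assignment. \emph{Transportation Science} 11, 1977.

\bibitem[FF58]{FF58} M.~E.~Fisher and A.~T.~Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proceedings of the Cambridge Philosophical Society} 54, 1958.

\bibitem[Fil88]{Fil88} A.~F.~Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem[GaH95]{GaH95} A.~Gaunersdorfer and J.~Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior} 11, 1995.

\bibitem[GGS26]{GGS26} L.~Galeati, F.~Giovagnini and M.~Sorella. Non-selection of Lagrangian trajectories in the zero-noise limit for a class of stochastic regularizations. arXiv:2606.07096, 2026.

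\bibitem[GH23]{GH23} L.~Graf and T.~Harks. A finite time combinatorial algorithm for instantaneous dynamic equilibrium flows. \emph{Mathematical Programming} 197, 2023. arXiv:2007.07808.

\bibitem[GHM24]{GHM24} L.~Graf, T.~Harks and M.~Markl. Stochastic prediction equilibrium for dynamic traffic assignment. arXiv:2409.12650, 2024 (revised version).

\bibitem[GHS20]{GHS20} L.~Graf, T.~Harks and L.~Sering. Dynamic flows with adaptive route choice. \emph{Mathematical Programming} 183, 2020. Numbering as in arXiv:1811.07381.

\bibitem[LLRP01]{LLRP01} T.~Larsson, J.~T.~Lundgren, C.~Rydergren and M.~Patriksson. Most likely traffic equilibrium route flows: analysis and computation. In \emph{Equilibrium Problems: Nonsmooth Optimization and Variational Inequality Models}. Kluwer, 2001.

\bibitem[LWFXN24]{LWFXN24} J.~Li, Q.~Wang, L.~Feng, J.~Xie and Y.~Nie. A day-to-day dynamical approach to the most likely user equilibrium problem. arXiv:2401.08013, 2024.

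\bibitem[MP95]{MP95} R.~D.~McKelvey and T.~R.~Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior} 10, 1995.

\bibitem[OSV21]{OSV21} N.~Olver, L.~Sering and L.~Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. \emph{FOCS} 2021.

\bibitem[OSV23]{OSV23} N.~Olver, L.~Sering and L.~Vargas Koch. Convergence of approximate and packet routing equilibria to Nash flows over time. \emph{FOCS} 2023. arXiv:2402.04935.

\bibitem[Utk92]{Utk92} V.~I.~Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\end{thebibliography}

\end{document}
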